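# Self-Excited Dynamics and the High-Gain Kalman Problem for Continuous-Time Lur'e Models with Transversal Imaginary Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A washout filter gives a self-excited Lur'e model a unique equilibrium, but it violates the minimum-phase assumption commonly used to bound the response under superlinear feedback. This paper considers continuous-time plants of arbitrary order with any number of imaginary zeros, which the root locus is assumed to approach transversally. For relative degree 1, the main result is that the Kalman conjecture holds at high gain: stability for all large linear gains implies global asymptotic stability for all nonlinearities whose slopes exceed a fixed constant. This includes plants that admit no Zames–Falb multiplier. For these plants, high-gain stability is also necessary and sufficient for the response to be bounded under every nonlinearity whose slope tends to infinity. A washout filter and an unstable equilibrium then yield self-excitation. For relative degree 2 with a nonzero root-locus center, sufficiency is proved for power-like nonlinearities.

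## I. Introduction

A self-excited system converts a steady input into a sustained oscillation [1]. In the standard examples, such as the van der Pol oscillator, a linear instability starts the oscillation and a superlinear nonlinearity limits its amplitude. Many of these systems are Lur'e models, that is, linear plants in feedback with a scalar memoryless function.

Paredes, Kouba, and Bernstein [2] call a Lur'e model self-excited if, for every constant input, all solutions are bounded and almost all are nonconvergent. A related notion appears in [3]. They establish this property for a class of discrete-time models with a washout filter and a nonlinearity of linear growth, and they ask for continuous-time counterparts. They also point out that superlinear feedback becomes possible in continuous time, and they associate it with stability of the root locus at high gain.

Whether high-gain stability suffices is a form of the Kalman problem [4]: does stability for all linear gains in an interval imply global stability for all nonlinearities with slopes in that interval? The answer is yes up to order three and no in general [5], [6]. Here the interval is $[k,\infty)$, where $k$ may be chosen large. The difficulty comes from imaginary zeros, such as those of washout filters, notch filters, and undamped absorbers. Each attracts a closed-loop pole, so that the damping disappears as the gain grows. The closest earlier results are the following.

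- Arcak, Larsen, and Kokotović [7] prove boundedness under superlinear feedback for high-gain stable plants of relative degree 1 or 2. The plant must be minimum phase, which excludes a washout filter.
- Arcak and Teel [8] prove input-to-state stability for positive-real plants. Imaginary zeros are allowed, but $G'$ must be real and positive at each of them.
- The Popov criterion for critical cases [9] and the Zames–Falb criterion [10] require a multiplier that compensates the phase of $G'$ at every imaginary zero. The phases of these multipliers are constrained [11], and the Zames–Falb test can fail for stable Lur'e systems [12].

In contrast, the root locus requires only $\operatorname{Re}G'>0$ at each imaginary zero.

The main contribution of this paper is Theorem 3.4, which shows that, for relative degree 1, the root-locus condition is enough. The nonlinearity need not be odd or have bounded slope, and the frequencies of the zeros may satisfy arbitrary resonance relations. Theorem 3.6 and Corollary 3.7 give the consequences for boundedness and self-excitation.

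The same argument applies at a finite gain where the root locus crosses the imaginary axis transversally (Theorem 3.5). In particular, a plant with simple undamped poles whose residues have positive real parts, and with all other poles stable, is globally stabilized by small saturated output feedback. Earlier results treat an integrator [13], passivity-based feedback [14], and a complex double integrator [15].

The proofs use an averaged potential, an idea that also appears in [15]. Classical averaging does not suffice here because it is not uniform over monotone nonlinearities, which may act only during arbitrarily rare peaks of a quasi-periodic signal. We therefore retain only the ordering of the sublevel sets of the potential. This leads to oblique descent curves of a nested family of convex sets. Orthogonal descent curves of such families are studied in [16].

Section II defines the model and derives a normal form. Section III proves the main results. Section IV shows by example that multipliers cannot prove Theorem 3.4 and that neither transversality nor monotonicity can be omitted.

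**Nomenclature and terminology.** $a_+\triangleq\max\{a,0\}$, and $\operatorname{cl}$ denotes closure. OLHP and ORHP are the open left and right half planes. The mean of an almost periodic function $f$ is $\operatorname{av}(f)$. Averages of $f$ over intervals of length $T$ converge to $\operatorname{av}(f)$ uniformly in the interval as $T\to\infty$, and $\operatorname{av}(f)>0$ if $f\ge0$ and $f\not\equiv0$. A vector $g$ is *normal* to a set $\mathcal C$ at $f$ if $\langle g,w-f\rangle\le0$ for all $w\in\mathcal C$.

## II. Analysis of the Lur'e Model

Let $(A,B,C)$ be a minimal realization of a nonzero, strictly proper, SISO transfer function $G$. We consider
$$\dot x=Ax+B(v-\phi(y)),\qquad y=Cx, \tag{1}$$
where $\phi$ is locally Lipschitz and $v$ is bounded and measurable. The sign of $\phi$ is opposite to that in [2].

**Definition 2.1.** (1) is *self-excited* if, for every constant $v$, every solution is bounded on $[0,\infty)$ and, for almost all $x(0)$, $\lim_{t\to\infty}x(t)$ does not exist.

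**Definition 2.2.** $G$ is *high-gain stable* if $A-kBC$ is Hurwitz for all sufficiently large $k$. $G$ is *transversal* if $\operatorname{Re}G'(j\omega)\ne0$ at every imaginary zero $j\omega$ and, when the relative degree is 2, the root-locus center is nonzero.

Note that a simple zero at the origin automatically satisfies the condition on $G'$.

**Definition 2.3.** $\phi$ is *$k$-increasing* if $\phi(y)-ky$ is nondecreasing. $\phi$ is *stiffening* if, for every $k$, $\phi'(y)\ge k$ for almost all $y$ outside a bounded interval. $\phi$ is *power-like* if it is stiffening and, for some $p>1$, $\phi(y)/(y|y|^{p-1})$ has finite positive limits as $y\to\pm\infty$.

Every polynomial of odd degree at least 3 with positive leading coefficient is power-like. If $\phi$ is stiffening, then, for every $k$, it is the sum of a bounded function and a $k$-increasing function that vanishes at 0.

Assume that $G$ has relative degree 1 or 2 and that its imaginary zeros $j\omega$, $\omega\in\Omega$, are simple. Then
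$$\frac1{G(s)}=Z_\infty(s)+\sum_{\omega\in\Omega}\frac{r_\omega}{s-j\omega}+Z_0(s),\qquad r_\omega\triangleq\frac1{G'(j\omega)}. \tag{2}$$
Here $Z_\infty(s)$ is $\tau s$ or $\tau(s^2+\beta s)$, and $Z_0$ is proper, with poles at the remaining zeros of $G$.

**Proposition 2.4.** Assume that $G$ is transversal and has relative degree 1 or 2. Then $G$ is high-gain stable if and only if $\tau>0$, the poles of $Z_0$ lie in the OLHP, $\operatorname{Re}r_\omega>0$ for all $\omega\in\Omega$, and, for relative degree 2, $\beta>0$. In either case, $A-kBC$ has no imaginary eigenvalues for large $k$.

*Proof:* The eigenvalues solve $1/G(s)+k=0$. As $k\to\infty$, the bounded branches tend to the zeros of $G$, and the branch near $j\omega$ is $j\omega-r_\omega/k+O(k^{-2})$. For relative degree 1, the unbounded branch is $-k/\tau+O(1)$. For relative degree 2, the unbounded branches are $-\beta/2\pm\sqrt{-k/\tau}+o(1)$. $\square$

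Let $\mathcal U$ be the space of real trigonometric polynomials $f(t)=\sum_{\omega\in\Omega}a_\omega e^{j\omega t}$, with inner product $\langle f,w\rangle\triangleq\operatorname{av}(fw)$ and norm $\|\cdot\|$. Let $K_t\in\mathcal U$ have coefficients $e^{-j\omega t}$, so that $\langle K_t,f\rangle=f(t)$. Let $R\colon\mathcal U\to\mathcal U$ multiply $a_\omega$ by $r_\omega$. If every $\operatorname{Re}r_\omega$ is positive, then
$$\langle g,Rg\rangle>0\quad\text{for all } g\ne0. \tag{3}$$

By (2), the model (1) can be written as
$$\dot z=-yRK_t,\qquad \xi\triangleq\langle K_t,z\rangle, \tag{4}$$
$$Z_\infty(\tfrac{d}{dt})\,y=\xi-\phi(y)+h,\qquad h\triangleq v-Z_0y, \tag{5}$$
where $z(t)\in\mathcal U$ and $Z_0y$ is the output of a minimal realization of $Z_0$ with state $q$. Let $a_\omega(t)$ be the coefficients of $z(t)$. The variables $y$, $q$, $a_\omega e^{j\omega t}$, together with $\dot y$ for relative degree 2, form the state of a minimal realization of $G$. They are thus related to $x$ by a constant invertible linear map.

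The following result shows that $\phi(y)$ tracks $\xi$ when the slope of $\phi$ is large.

**Lemma 2.5.** Assume that $G$ has relative degree 1 and simple imaginary zeros, $\tau>0$, and the poles of $Z_0$ lie in the OLHP. Then there exist $c,k_1>0$ with the following property. If $k\ge k_1$, $\phi$ is $k$-increasing, and $\phi(0)=0$, then $D\triangleq|y|+\|q\|+|\phi(y)-\xi|$ satisfies
$$\max_{[0,t]}D\le c\Big(D(0)+\tfrac1k\max_{[0,t]}\|z\|+\sup|v|\Big). \tag{6}$$
If, in addition, $z$ is bounded, then
$$\limsup_{t\to\infty}D\le c\Big(\tfrac1k\limsup_{t\to\infty}\|z\|+\limsup_{t\to\infty}|v|\Big). \tag{7}$$

*Proof:* Since $y\phi(y)\ge ky^2$, (5) gives $\sup|y|\le|y(0)|+\sup|\xi+h|/k$ on $[0,t]$. Since $Z_0$ is stable, $\|q\|$ and $|Z_0y|$ are bounded by a constant times $\|q(0)\|+\sup|y|$. For large $k$, these inequalities bound $|y|$, $\|q\|$, and $|h|$ by an expression of the form in (6). By (4), $|\dot\xi|$ is at most a constant times $\|z\|+|y|$.

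Next, $\psi\triangleq\phi^{-1}$ has Lipschitz constant $1/k$. Let $\delta>\sup|h|+\tau\sup|\dot\xi|/k$. Whenever $y\ge\psi(\xi+\delta)$, (5) gives $\tau\dot y\le-\delta+|h|$, and thus $y-\psi(\xi+\delta)$ decreases at a uniform positive rate. The same holds for $\psi(\xi-\delta)-y$ when it is nonnegative. Hence the condition $|\phi(y)-\xi|\le\delta$ is reached in finite time and persists once it holds. This proves (6). The same estimates for large times prove (7). $\square$

## III. Self-Excited Dynamics of the Lur'e Model

### A. Preliminary Results

Let $\psi$ be continuous and nondecreasing with $\psi(0)=0$. Its primitive $\Psi(e)\triangleq\int_0^e\psi$ is the case $\varepsilon=0$ of
$$\Psi^\varepsilon(e)\triangleq\int_0^\infty(e+\varepsilon-\lambda)_+\,d\psi(\lambda)+\int_0^\infty(-e+\varepsilon-\lambda)_+\,d[-\psi(-\lambda)]. \tag{8}$$
For all $\varepsilon\in\mathbb R$, $\Psi^\varepsilon$ is convex, and
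$$|e'-e|\le\delta\ \Longrightarrow\ \Psi^{\varepsilon-\delta}(e)\le\Psi^\varepsilon(e')\le\Psi^{\varepsilon+\delta}(e). \tag{9}$$
For $f\in\mathcal U$, define $H^\varepsilon(f)\triangleq\operatorname{av}(\Psi^\varepsilon\circ f)$. The constants in the next result are independent of $\psi$.

**Lemma 3.1.** Let $f\in\mathcal U$. Then the following statements hold:

*i)* For all $\varepsilon>0$, there exists $T_0$ such that, for all $\psi$ and all intervals $I$ of length $T\ge T_0$,
$$\frac1T\int_I\Psi^{\varepsilon/2}(f(t))\,dt\le H^\varepsilon(f),\qquad \frac1T\int_I\Psi^{-\varepsilon/2}(f(t))\,dt\ge H^{-\varepsilon}(f).$$

*ii)* Let $f\ne0$, $\alpha\in(0,1]$, $\theta\in(0,1)$, and $w\triangleq(1-\alpha)f+\alpha\theta\operatorname{av}(f)$. Then $w\in\mathcal U$, and there exists $\varepsilon>0$ such that $H^\varepsilon(w)\le H^{-\varepsilon}(f)$ for all $\psi$.

*Proof:* By (8) and the symmetry $f\mapsto-f$, it suffices to treat $\Psi(e)=(e-\lambda)_+$, uniformly in $\lambda\ge0$. Let $S\triangleq\sup f$.

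To prove *i)*, note that the first inequality is trivial for $\lambda\ge S+\varepsilon/2$. For $0\le\lambda\le S+\varepsilon/2$, the difference
$$\operatorname{av}((f+\varepsilon-\lambda)_+)-\operatorname{av}((f+\varepsilon/2-\lambda)_+)$$
is positive and continuous in $\lambda$, and thus has a positive minimum. The time averages converge uniformly in $I$ and $\lambda$, which gives the inequality. The second inequality is trivial for $\lambda\ge S-\varepsilon$ and follows in the same way for $0\le\lambda\le S-\varepsilon$.

To prove *ii)*, note that $\operatorname{av}(f)\neq0$ only if $0\in\Omega$, and thus $w\in\mathcal U$. If $S\le0$, then $\sup w<0$, and $(w+\varepsilon-\lambda)_+\equiv0$ for small $\varepsilon$. If $S>0$, choose $S'$ with $(\sup w)_+<S'<S$. For $\lambda\in[0,S']$, convexity gives
$$\operatorname{av}((w-\lambda)_+)\le(1-\alpha)\operatorname{av}((f-\lambda)_+)+\alpha(\theta\operatorname{av}(f)-\lambda)_+<\operatorname{av}((f-\lambda)_+).$$
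By compactness, the inequality persists when $w$ and $f$ are replaced by $w+\varepsilon$ and $f-\varepsilon$ with $\varepsilon$ small. For $\lambda>S'$ and small $\varepsilon$, $(w+\varepsilon-\lambda)_+\equiv0$. $\square$

The next result is purely geometric. Its proof uses Fort's theorem [17]: an upper semicontinuous map from a Baire space to the nonempty compact subsets of a metric space is continuous at a dense set of points.

**Lemma 3.2.** Assume (3). For each $f\in\mathcal U$, let $\mathcal O(f)\subseteq\mathcal U$ be convex, and assume that:

*a)* $\{(w,f):w\in\mathcal O(f)\}$ is open.

*b)* The sets $\mathcal O(f)$ are totally ordered by inclusion.

*c)* If $f\ne0$, then $\operatorname{cl}\mathcal O(f)$ contains $0$ and $f$.

Let $\gamma\colon(s_*,0)\to\mathcal U\setminus\{0\}$ be bounded and Lipschitz. Assume that, for almost all $s$, $\gamma'(s)=-Rg(s)$, where $g(s)$ is a unit vector normal to $\mathcal O(\gamma(s))$ at $\gamma(s)$. Then $s_*>-\infty$ and $\lim_{s\downarrow s_*}\gamma(s)\ne0$.

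*Proof:* Write $\mathcal O_s\triangleq\mathcal O(\gamma(s))$. If $\mathcal O_s$ contains the ball of radius $\rho$ about $w_0$, then every unit normal $g$ at $\gamma(s)$ satisfies
$$\langle g,w_0-\gamma(s)\rangle\le-\rho. \tag{10}$$

*Step 1: Let $\Delta$ be a Lipschitz curve in a fixed set $\mathcal C$ such that, almost everywhere, $\Delta'=-Rg$ with $g$ normal to $\mathcal C$ at $\Delta$. Then $g=0$ almost everywhere.*

The function $\sigma\mapsto\langle g(s),\Delta(\sigma)\rangle$ is maximal at $\sigma=s$. Hence $\langle g(s),Rg(s)\rangle=0$, and (3) applies.

*Step 2: If $s_1$ is finite and $\mathcal O_s$ is nonincreasing on $(s_1,s_2)$, then $f_1\triangleq\lim_{s\downarrow s_1}\gamma(s)$ lies outside $\operatorname{cl}\mathcal O_s$ for all $s\in(s_1,s_2)$.*

Otherwise, $f_1\in\operatorname{cl}\mathcal O_s$ for all $s$ near $s_1$, and thus $\langle g(s),\gamma(s)-f_1\rangle\ge0$. Let $\mathcal O^+\triangleq\bigcup_{s_1<s<s_2}\mathcal O_s$, and let $\mathcal C$ be the closed cone generated by $\mathcal O^+-f_1$. By *c)*, the curves
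$$\sigma\mapsto\frac{\gamma(s_1+r\sigma)-f_1}{r},\qquad 0<\sigma<1,$$
lie in $\mathcal C$. Along a sequence $r\to0$, they converge uniformly to a curve $\Delta$, and $g(s_1+r\sigma)$ converges weak-$*$ to $\hat g$, where $\Delta'=-R\hat g$.

In the limit, $\langle\hat g,w-f_1\rangle\le0$ for all $w\in\mathcal O^+$, and $\langle\hat g,\Delta\rangle\ge0$. Hence $\hat g$ is normal to $\mathcal C$ at $\Delta$. Since the sets $\mathcal O_s$ contain a common ball for $s$ near $s_1$, (10) gives $\hat g\ne0$ almost everywhere. This contradicts Step 1.

*Step 3: $\mathcal O_s$ is nonincreasing on $(s_*,0)$.*

By *b)* and *c)*,
$$\gamma(s)\notin\operatorname{cl}\mathcal O_{s'}\ \Longrightarrow\ \mathcal O_{s'}\subseteq\mathcal O_s. \tag{11}$$
Let $\mathcal B$ be the set of points that have no neighborhood on which $\mathcal O_s$ is nonincreasing. This set is closed in $(s_*,0)$. Suppose that it is nonempty.

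Let $N(s)$ be the set of unit normals to $\mathcal O_s$ at $\gamma(s)$. By *a)*, $N$ has a closed graph. It is thus upper semicontinuous, with nonempty compact values. By Fort's theorem, the restriction of $N$ to $\mathcal B$ is continuous at some $s_0\in\mathcal B$. By (10), the convex hull of $N(s_0)$ is bounded away from 0.

Let $s<s'$ lie in a small interval $I$ about $s_0$, with $s'\in\mathcal B$, and let $\bar g$ be the average of $g$ over $[s,s']$. By upper semicontinuity, $\bar g$ is close to the convex hull of $N(s_0)$. By continuity on $\mathcal B$, $\bar g$ is therefore close to an element $g'$ of the convex hull of $N(s')$. If $I$ is small enough, then (3) gives
$$\langle g',\gamma(s)-\gamma(s')\rangle=(s'-s)\langle g',R\bar g\rangle>0.$$
Hence $\gamma(s)\notin\operatorname{cl}\mathcal O_{s'}$, and (11) gives $\mathcal O_{s'}\subseteq\mathcal O_s$.

Now let $s<s''$ be arbitrary points of $I$. If $[s,s'']$ does not meet $\mathcal B$, then $\mathcal O_{s''}\subseteq\mathcal O_s$. Otherwise, let $s'$ be the last point of $\mathcal B$ in $[s,s'']$. Step 2 and (11) give $\mathcal O_{s''}\subseteq\mathcal O_{s'}$, and the previous paragraph gives $\mathcal O_{s'}\subseteq\mathcal O_s$. Thus $\mathcal O_s$ is nonincreasing on $I$, which contradicts $s_0\in\mathcal B$.

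*Step 4: Conclusion.*

Suppose that $s_*=-\infty$, and let $\mathcal C\triangleq\operatorname{cl}\bigcup_s\mathcal O_s$. Along a subsequence, the curves $\gamma(\sigma-n)$, $0<\sigma<1$, converge to a curve in $\mathcal C$. By Step 3, the corresponding weak-$*$ limit of $g(\sigma-n)$ is normal to $\mathcal C$, and by (10) it is nonzero. This contradicts Step 1. Hence $s_*$ is finite. Since $0\in\operatorname{cl}\mathcal O_s$, Step 2 shows that the limit of $\gamma$ at $s_*$ is nonzero. $\square$

### B. Undamped Modes with Monotone Feedback

All of the stability and boundedness results below rest on the following estimate.

**Theorem 3.3.** Assume (3). Then there exists $\Gamma>0$, depending only on $\Omega$ and $R$, with the following property. Let $\psi$ be continuous and nondecreasing and vanish exactly at 0. Let $e(t)$ be continuous, let
$$u=\psi(e),\qquad\dot z=-uRK_t,\qquad\xi=\langle K_t,z\rangle,$$
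and define $d\triangleq\max\{|u|,|e-\xi|\}$. Then the following statements hold:

*i)* $\|z(t)\|\le\Gamma\max\{\|z(0)\|,\ \max_{[0,t]}d\}$.

*ii)* If $d$ is bounded on $[0,\infty)$, then $\limsup_{t\to\infty}\|z\|\le\Gamma\limsup_{t\to\infty}d$.

*Proof:* We first show that there exists $\eta\in(0,1/8)$ for which the following statement holds for all $\psi$.

> (S) If $\|z\|\le1$ and $d\le\eta$ on $[t_0,t_1]$, and either $\|z(t_0)\|\le\eta$ or $\int_{t_0}^{t_1}|u|\ge1/\eta$, then $\|z(t_1)\|\le1/2$.

Suppose not, and take counterexamples $\psi_n,e_n,u_n,z_n$ with $\eta_n\to0$. Parameterize $z_n$ by $\sigma\triangleq-\int_t^{t_1}|u_n|$. The resulting curves have a common Lipschitz constant. A subsequence thus converges locally uniformly to a bounded Lipschitz curve $\zeta$ with $\|\zeta(0)\|\ge1/2$. Either $\zeta$ is defined on $(-\infty,0]$ or it starts at 0.

Fix a nonprincipal ultrafilter on this subsequence, and let $H_n^\varepsilon$ correspond to $\psi_n$. Define $\mathcal O(f)$ to be the set of $w\in\mathcal U$ for which there exists $\varepsilon>0$ such that
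$$H_n^\varepsilon(w)\le H_n^{-\varepsilon}(f) \tag{12}$$
for all $n$ in a member of the ultrafilter. Note that (12) persists when $\varepsilon$ is decreased. These sets are convex. Condition *a)* of Lemma 3.2 follows from (9), and *c)* follows from Lemma 3.1*ii)*. To verify *b)*, suppose that $w\in\mathcal O(f)\setminus\mathcal O(f')$ and $w'\in\mathcal O(f')\setminus\mathcal O(f)$. Then, for some $\varepsilon$ and $n$,
$$H_n^\varepsilon(w)\le H_n^{-\varepsilon}(f)<H_n^\varepsilon(w')\le H_n^{-\varepsilon}(f')<H_n^\varepsilon(w),$$
which is impossible.

Next, let $w\in\mathcal O(f)$, with $\varepsilon$ as in (12). We claim that, if $\zeta$ stays within $\varepsilon/8$ of $f$ in the supremum norm on $[\sigma,\sigma']$, then
$$\langle R^{-1}(\zeta(\sigma')-\zeta(\sigma)),w-f\rangle\ge\tfrac\varepsilon4(\sigma'-\sigma). \tag{13}$$
For large $n$, $|e_n(t)-f(t)|\le\varepsilon/4$ on the corresponding time interval. Since $u_n=\Psi_n'(e_n)$, convexity and (9) give, at each such $t$,
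$$u_n(w-f)+\tfrac\varepsilon4|u_n|\le u_n\big(w+\tfrac\varepsilon2\operatorname{sgn}u_n-e_n\big)\le\Psi_n^{\varepsilon/2}(w)-\Psi_n^{-\varepsilon/2}(f).$$
Choose $T$ for $f$ and $w$ as in Lemma 3.1*i)*; it does not depend on $n$. If $n$ satisfies (12), then the right side has a nonpositive integral over every interval of length $T$. Divide the time interval into such intervals and a remainder. On the remainder, the integral of the left side is $O(T\eta_n)$. Since
$$\langle R^{-1}\dot z_n,w-f\rangle=-u_n(t)\,(w(t)-f(t)),$$
letting $n\to\infty$ proves (13).

Let $(\sigma_*,0]$ be the maximal interval on which $\zeta\ne0$. At each point of differentiability in this interval, (13) with $f=\zeta(\sigma)$ shows that $-R^{-1}\zeta'(\sigma)$ is nonzero and normal to $\mathcal O(\zeta(\sigma))$ at $\zeta(\sigma)$. Reparameterize $\zeta$ so that this vector has unit length. Lemma 3.2 then shows that $\zeta(\sigma)$ tends to some $f\ne0$ as $\sigma\downarrow\sigma_*$. This forces $\sigma_*=-\infty$. Now (13), applied to this $f$ on arbitrarily long intervals, contradicts the boundedness of $\zeta$. This proves (S).

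Let $\Gamma\triangleq1/\eta$. Dividing $e,u,z$ by $M>0$ replaces $\psi$ with $\psi(M\,\cdot)/M$, which satisfies the same assumptions. If *i)* fails, divide by $M\triangleq\max_{[0,t]}\|z\|$ and apply (S) from time 0 to a time at which the maximum is attained. This gives $1\le1/2$.

If *ii)* fails, let $M\triangleq\limsup\|z\|$, which is finite by *i)*. For large $t$, $\|z\|\le3M/2$ and $d\le\eta M$. If $\int_0^\infty|u|=\infty$, then (S) gives $M\le3M/4$, a contradiction. Otherwise, $z$ converges to some $f$ with $\|f\|=M$. On a set of times of infinite measure, $|f(t)|\ge3M/4$, and thus eventually $|e(t)|\ge M/2$. On this set $|u|$ is bounded away from 0, which contradicts $\int_0^\infty|u|<\infty$. $\square$

### C. The Kalman Problem at the Ends of a Stable Gain Interval

The following theorem is the main result of the paper.

**Theorem 3.4.** Assume that $G$ is transversal and has relative degree 1. Then the following statements are equivalent:

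*i)* $G$ is high-gain stable.

*ii)* There exists $k_0$ such that, for every $k_0$-increasing $\phi$ with $\phi(0)=0$, the origin of (1) with $v=0$ is globally asymptotically stable.

If these statements hold, then $k_0$ and $\gamma_0>0$ can be chosen such that, for all such $\phi$ and all bounded $v$, every solution is bounded and
$$\limsup_{t\to\infty}\|x(t)\|\le\gamma_0\limsup_{t\to\infty}|v(t)|. \tag{14}$$

*Proof:* Taking $\phi$ linear shows that *ii)* implies *i)*. Assume *i)*. By Proposition 2.4, (3) holds and Lemma 2.5 applies. Let $k_0\triangleq\max\{k_1,2\Gamma c\}$. Apply Theorem 3.3 with $\psi=\phi^{-1}$, $e=\phi(y)$, and $u=y$, so that $d\le D$. Theorem 3.3*i)* and (6) give
$$\max_{[0,t]}\|z\|\le2\Gamma\big(\|z(0)\|+cD(0)+c\sup|v|\big).$$
Together with (6), this shows that every solution exists on $[0,\infty)$ and is bounded. Since $D(0)\to0$ as $x(0)\to0$, it also proves Lyapunov stability for $v=0$. Theorem 3.3*ii)* and (7) give $\limsup\|z\|\le2\Gamma c\limsup|v|$. Using (7) again yields (14), and thus global attractivity for $v=0$. $\square$

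The next result treats a finite end of a stable gain interval. It places no restriction on the relative degree or the zeros.

**Theorem 3.5.** Assume that $A-k_*BC$ has no eigenvalues in the ORHP and that each of its imaginary eigenvalues $\lambda$ is simple and satisfies $\operatorname{Re}\,d\lambda/dk<0$ at $k=k_*$. Then there exists $\varepsilon>0$ with the following property. If $\psi(y)\triangleq\phi(y)-k_*y$ is nondecreasing, has Lipschitz constant $\varepsilon$, and vanishes exactly at 0, then the origin of (1) with $v=0$ is globally asymptotically stable.

*Proof:* Write
$$\frac{G(s)}{1+k_*G(s)}=\sum_\omega \frac{r_\omega}{s-j\omega}+G_0(s),$$
where $G_0$ is stable with state $q$. Since $r_\omega=-d\lambda/dk$, (3) holds for these residues. With $e=y$ and $u=\psi(y)$, the model becomes $\dot z=-uRK_t$ and $e=\xi-G_0u$. For small $\varepsilon$, the inequality $|u|\le\varepsilon|e|$ gives
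$$\max_{[0,t]}(d+\|q\|)\le c\Big(\|q(0)\|+\varepsilon\max_{[0,t]}\|z\|\Big),$$
where $c$ is independent of $\varepsilon$. For bounded $z$, the same bound holds for upper limits without the term $\|q(0)\|$. For $\varepsilon\le1/(2\Gamma c)$, the result follows as in the proof of Theorem 3.4. $\square$

### D. Boundedness of Solutions and Self-Excitation

**Theorem 3.6.** Assume that $G$ is transversal. Then the following statements hold:

*i)* Assume that $G$ has relative degree 1. Then $G$ is high-gain stable if and only if, for every stiffening $\phi$ and every bounded $v$, all solutions of (1) are bounded.

*ii)* Assume that $G$ has relative degree 2 and is high-gain stable. Then, for every power-like $\phi$ and every bounded $v$, all solutions of (1) are bounded.

*Proof:* To prove *i)*, first assume that $G$ is high-gain stable. Write $\phi$ as a $k_0$-increasing function that vanishes at 0 plus a bounded function. Absorb the bounded term into $v$ and apply Theorem 3.4.

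Conversely, assume that $G$ is not high-gain stable, and scale $x$ so that $\|C\|=1$. By Proposition 2.4, there exists $k_2$ such that, for all $k\ge k_2$, $A_k\triangleq A-kBC$ is hyperbolic and unstable. With $\Pi_\pm$ denoting its unstable and stable spectral projections, define
$$x^{\rm T}P_kx\triangleq\int_{-\infty}^0\|\Pi_+e^{A_kt}x\|^2dt-\int_0^\infty\|\Pi_-e^{A_kt}x\|^2dt.$$
Then $P_k$ is smooth in $k$, has a positive eigenvalue, and satisfies $A_k^{\rm T}P_k+P_kA_k\ge I/2$.

Let $\epsilon\colon[k_2,\infty)\to(0,1)$ be smooth with $|\epsilon'|\le1/2$. Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, equal to 0 on $[0,1]$, and equal to 1 on $[2,\infty)$. Define $\kappa$ by
$$\rho\kappa'(\rho)=\chi(\rho)\epsilon(\kappa(\rho)),\qquad\kappa(0)=k_2.$$
Then $\kappa\to\infty$, and $\phi(y)\triangleq\kappa(|y|)y$ is stiffening. Since $\rho^{1/2}\epsilon(\kappa(\rho))$ is nondecreasing, it follows that, for $|y|\le\rho$,
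$$(\kappa(\rho)-\kappa(|y|))|y|\le\int_0^\rho\lambda\kappa'(\lambda)\,d\lambda\le2\rho\,\epsilon(\kappa(\rho)).$$
Hence, for $v=0$ and $\kappa=\kappa(\|x\|)$, the function $V\triangleq x^{\rm T}P_\kappa x$ satisfies $\dot V\ge(\tfrac12-b(\kappa)\epsilon(\kappa))\|x\|^2$, where $b$ is continuous and independent of the choice of $\epsilon$. Choose $\epsilon$ such that $b\epsilon\le1/4$. A solution with $V(0)>0$ stays away from the origin and has $\dot V$ bounded below by a positive constant. It is therefore unbounded.

The proof of *ii)* is given in the appendix. $\square$

The following result is a continuous-time, superlinear counterpart of the self-excitation theorem of [2]. The measure-zero argument follows [2].

**Corollary 3.7.** Assume that $G$ is transversal and high-gain stable and that $G(0)=0$. Assume that either $G$ has relative degree 1 and $\phi$ is stiffening, or $G$ has relative degree 2 and $\phi$ is power-like. If $\phi$ is C$^1$ near 0 and $A-\phi'(0)BC$ has an eigenvalue in the ORHP, then (1) is self-excited.

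*Proof:* Theorem 3.6 gives boundedness. Since $G(0)=0$ and the realization is minimal, $A$ is nonsingular and every equilibrium has $y=0$. Hence $x_{\rm e}\triangleq-A^{-1}B(v-\phi(0))$ is the unique equilibrium and the only possible limit of a solution.

Near $x_{\rm e}$, the time-one map is a C$^1$ diffeomorphism with an eigenvalue outside the unit circle. By the center-stable manifold theorem [18, Theorem III.7], the points whose forward iterates remain near $x_{\rm e}$ lie on a C$^1$ disk of positive codimension. Every convergent solution meets this disk at an integer time. The backward flow is locally Lipschitz on its domain and thus preserves null sets. The initial conditions of convergent solutions therefore lie in a countable union of null sets. $\square$

## IV. Examples

Table I lists the examples, all of which have relative degree 1.

**Table I. Summary of Examples**

| Example | Plant | Objective |
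|---|---|---|
| 4.1 | Transversal, order 6 | Theorem 3.4 applies, but no multiplier exists |
| 4.2 | Not transversal, order 4 | Transversality cannot be omitted |
| 4.3 | Transversal, order 3 | A sector bound cannot replace the slope bound |

**Example 4.1.** *Theorem 3.4 does not follow from the circle, Popov, or Zames–Falb criteria.* Let
$$\frac1{G(s)}=s+\frac1s+\frac{2s+4}{s^2+1}+\frac{2s}{s^2+4}.$$
Then $r_0=r_2=1$ and $r_1=1-2j$, and thus statement *ii)* of Theorem 3.4 holds. Since the eigenvalues of $A-kBC$ sum to $-k$, Corollary 3.7 shows that $\phi(y)=y^3-y$ gives a self-excited model.

The multipliers of these criteria for monotone nonlinearities have the form
$$M(\omega)=\mu+j\nu\omega+\int(1-e^{-j\omega t})\,dm(t),$$
where $\mu\ge0$, $\nu\in\mathbb R$, and $m$ is a finite nonnegative measure. This class is closed under conjugation. For slopes in $[k,\infty)$, the criteria thus require at least a nonzero $M$ such that, away from the zeros of $G$,
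$$\operatorname{Re}\big[M(\omega)(k+1/G(j\omega))\big]\ge0. \tag{15}$$
We show that, for every $k$, (15) implies $M\equiv0$.

Letting $\omega$ approach 1 and 2 from both sides shows that $M(1)r_1$ and $M(2)$ are real. Hence $M(1)=a(1+2j)$ with $a\ge0$, and
$$4a=\operatorname{Im}(2M(1)-M(2))=2\int\sin t\,(1-\cos t)\,dm\le2a.$$
Thus $a=0$. It follows that $\mu=\nu=0$ and $m$ is supported on $2\pi\mathbb Z$, so that $M$ has period 1. Replacing $\omega$ by $\omega+n$ in (15) and letting $n\to\pm\infty$ shows that $M$ is real, and thus nonnegative. Since $\operatorname{Re}(1/G(j\omega))\to-\infty$ as $\omega\downarrow1$, $M$ vanishes on an interval. Hence $m$ is concentrated at 0, and $M\equiv0$. $\Diamond$

**Example 4.2.** *Theorem 3.4 fails without transversality.* Let
$$\frac1{G(s)}=s+\frac1{s^2+1}+\frac a{s+1},\qquad a>2.$$
For large $k$, two eigenvalues of $A-kBC$ lie near $-1$ and $-k$. The eigenvalue $s$ near $j$ satisfies $\operatorname{Im}s^2=(1-a/2)k^{-2}+O(k^{-3})<0$. Hence $G$ is high-gain stable.

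Let $v=0$ and $\phi=k\phi_1$, where $\phi_1(y)\triangleq\max\{y,2y\}$. The model is
$$\dot y=\xi-\phi(y)-aq,\qquad\dot q=y-q,\qquad\ddot\xi+\xi=-y.$$
With $\rho^2\triangleq\xi^2+\dot\xi^2$, the function
$$W\triangleq\tfrac12\rho^2+\xi y-\int_0^y\phi-a\big(qy-\tfrac12q^2\big)$$
satisfies $\dot W=\dot y^2-a\dot q^2$. Let $Y(t)\triangleq\phi_1^{-1}(\cos t)$, and let $Q$ be the periodic solution of $\dot Q=Y-Q$. Since $Y$ has higher harmonics, Parseval's identity gives $\int_0^{2\pi}\dot Y^2>2\int_0^{2\pi}\dot Q^2$. Fix $a>2$ such that this inequality holds with $a$ in place of 2.

Suppose that a nonzero solution with $y(0)=q(0)=\xi(0)=0$ tends to 0, and scale it so that $\max\rho=1$. By (6), $y$, $q$, $\phi(y)-\xi$, and $\dot\rho$ are $O(1/k)$, and $W=\rho^2/2+O(1/k)$. While $\rho\in[1/2,1]$, $ky$ is uniformly close to a shift of $\rho Y$ on intervals of fixed length. After a transient independent of $k$, $k\dot q$ is close to the same shift of $\rho\dot Q$. Since $\int\dot Y^2$ is lower semicontinuous under uniform convergence, $W$ then increases over every interval of length $2\pi$ when $k$ is large. Hence $\rho$ cannot fall from 1 to $1/2$, which is a contradiction. $\Diamond$

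**Example 4.3.** *Theorem 3.4 fails if the slope bound is replaced by $\phi(y)/y\ge k$.* Let $\phi_1$ be piecewise linear through $(0,0)$, $(1,3)$, and $(2,2)$, with $\phi_1(Y)=Y$ outside $[0,2]$. Let $v=0$ and $\phi(y)=\phi_1(ky)$, so that $\phi(y)/y\in[k,3k]$. Let
$$\frac1{G(s)}=s+\frac r{s-j}+\frac{\bar r}{s+j},$$
which is transversal and high-gain stable for $\operatorname{Re}r>0$. With $Y=ky$, the model is
$$\dot Y=k(\xi-\phi_1(Y)),\qquad\xi=2\operatorname{Re}(ae^{jt}),\qquad\dot a=-re^{-jt}Y/k.$$
For large $k$, the region $|Y|\le3|a|$ is forward invariant.

Let $|a|$ be near 2. As $k\to\infty$, $Y$ follows the increasing branches of $\phi_1$. For $2<\xi<3$, this gives $Y=\xi/3$ while $\xi$ rises and $Y=\xi$ while $\xi$ falls. The resulting loop has nonzero area. The ratio $N$ of the first harmonic of $Y$ to that of $\xi$ at $|a|=2$ is therefore not real, and we can choose $r$ with $\operatorname{Re}r>0>\operatorname{Re}(rN)$. At $|a|=2$, $\log|a|$ changes by $-2\pi(\operatorname{Re}(rN)+o(1))/k>0$ over one period, and the sign persists for $|a|$ in a fixed neighborhood of 2. For all large $k$, the solution with $a(0)=-2$ and $Y(0)=-4$ thus does not tend to 0. $\Diamond$

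## V. Conclusions and Future Work

For transversal plants of relative degree 1, the root locus at infinite gain determines whether all sufficiently steep monotone nonlinearities are globally stabilizing, and whether all stiffening nonlinearities yield bounded solutions. With a washout filter and an unstable equilibrium, high-gain stability implies self-excitation. For transversal plants of relative degree 2, boundedness and self-excitation were proved only for power-like nonlinearities.

Three problems remain: 1) find an explicit value of $k_0$, since the proof of Theorem 3.3 is not constructive; 2) determine which further nonlinearities are admissible for relative degree 2; and 3) treat tangential and repeated imaginary zeros, for which Example 4.2 shows that the root locus alone need not suffice.

## Appendix

*Proof of Theorem 3.6ii).* The argument uses the adiabatic behavior of the action [19]. After absorbing a bounded function into $v$, assume that $\phi$ is 1-increasing and $\phi(0)=0$. Fix a solution of (4), (5). For large $M$, define
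$$L\triangleq M^{1/p},\quad\varepsilon\triangleq\sqrt{\tau L/M},\quad Y\triangleq y/L,\quad P\triangleq\varepsilon\dot Y,\quad F\triangleq\xi/M,\quad\phi_M(Y)\triangleq\phi(LY)/M.$$
As $M\to\infty$, $\varepsilon\to0$ and $\phi_M$ converges locally uniformly to a strictly increasing, surjective C$^1$ function $\phi_\infty$.

Let $E\triangleq P^2/2+\int_0^Y\phi_M-FY$, and let $J(E,F)$ be the area enclosed by the corresponding level curve in the $(Y,P)$ plane. At $t=0$, $J=o(1)$. Consider the maximal initial time interval on which $\|z\|\le M$ and $J\le1$. On this interval, $Y$, $P$, and $F$ are bounded uniformly in $M$, and $h=O(L)$. Hence (5) gives
$$\varepsilon\dot P=F-\phi_M(Y)-\varepsilon\beta P+O(\varepsilon^2),\qquad\dot E=-\beta P^2-\dot FY+O(\varepsilon).$$
By (4), $\dot F$ is bounded and varies by $O(\varepsilon)$ over times of order $\varepsilon$.

Fix $\delta\in(0,1/4)$. For $\delta\le J\le3\delta$, the level curves have simple turning points, and
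$$\partial_EJ=\oint \frac{dY}{P}\triangleq T,\qquad\partial_FJ=\oint \frac{Y\,dY}{P}\triangleq T\bar Y.$$
These functions are continuous and converge uniformly on this region as $M\to\infty$. In the time scale $t/\varepsilon$, the solution is within $o(1)$ of a periodic orbit of the limiting oscillator for one period. Over a time $\varepsilon T$, therefore,
$$\Delta E=-\varepsilon\beta J-\varepsilon T\bar Y\dot F+o(\varepsilon),\qquad\Delta F=\varepsilon T\dot F+o(\varepsilon).$$
It follows that $\Delta J=-\varepsilon\beta TJ+o(\varepsilon)<0$, while $J$ varies by $O(\varepsilon)$ within the period. For large $M$, $J$ thus never reaches $2\delta$.

Since $\delta$ is arbitrary, $J=o(1)$ uniformly on the interval. Hence $\phi_M(Y)-F=o(1)$, that is, $|\phi(y)-\xi|=o(M)$. In addition, $|y|=O(L)=o(M)$. Theorem 3.3*i)* with $\psi=\phi^{-1}$ now gives $\|z\|=o(M)$. For sufficiently large $M$, neither $\|z\|=M$ nor $J=1$ is ever reached. Consequently, $z$, $y$, $\dot y$, and $q$ are bounded on $[0,\infty)$. $\square$

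## References

[1] A. Jenkins, "Self-oscillation," *Phys. Rep.*, vol. 525, 2013.

[2] J. Paredes, O. Kouba, and D. S. Bernstein, "Self-excited dynamics of discrete-time Lur'e models with affinely constrained, piecewise-C$^1$ feedback nonlinearities," arXiv:2307.03851, 2023.

[3] E. A. Tomberg and V. A. Yakubovich, "Conditions for auto-oscillations in nonlinear systems," *Siberian Math. J.*, vol. 30, 1989.

[4] R. E. Kalman, "Physical and mathematical mechanisms of instability in nonlinear automatic control systems," *Trans. ASME*, vol. 79, 1957.

[5] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, vol. 29, 1988.

[6] G. A. Leonov and N. V. Kuznetsov, "Hidden attractors in dynamical systems," *Int. J. Bifurcation Chaos*, vol. 23, 2013.

[7] M. Arcak, M. Larsen, and P. Kokotović, "Boundedness without absolute stability in systems with stiffening nonlinearities," *Eur. J. Control*, vol. 8, 2002.

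[8] M. Arcak and A. Teel, "Input-to-state stability for a class of Lurie systems," *Automatica*, vol. 38, 2002.

[9] M. A. Aizerman and F. R. Gantmacher, *Absolute Stability of Regulator Systems*. Holden-Day, 1964.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[11] S. Wang, J. Carrasco, and W. P. Heath, "Phase limitations of Zames-Falb multipliers," arXiv:1704.02484, 2017.

[12] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[13] H. Logemann, E. P. Ryan, and S. Townley, "Integral control of linear systems with actuator nonlinearities: Lower bounds for the maximal regulating gain," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[14] W. Liu, Y. Chitour, and E. Sontag, "On finite-gain stabilizability of linear systems subject to input saturation," *SIAM J. Control Optim.*, vol. 34, 1996.

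[15] Y. Chitour, "Stabilization of the complex double integrator by means of a saturated linear feedback," *Math. Control Signals Syst.*, 2022.

[16] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[17] M. K. Fort, Jr., "Points of continuity of semi-continuous functions," *Publ. Math. Debrecen*, vol. 2, 1951.

[18] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[19] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.
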